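\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\hkre}{\texttt{hk-relax}\xspace}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\work}{\operatorname{work}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}

\title{Heat Kernel Relaxation as a Truncated Random Walk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \hkre algorithm of Kloster and Gleich estimates a heat kernel diffusion to accuracy $\eps$ in a degree-weighted norm, with work that does not depend on the graph. We give a short proof of their theorem. After a change of units the algorithm is a truncated random walk, its accuracy follows by exchanging two sums, and its work telescopes. The proof needs no block linear system, matrix inverse, or operator norm. It recovers the stated constants, including a case that the original argument misses. It also shows that the factor $(e^t-1)/t$ in the work bound can be replaced by $1+t$, where $t$ is the diffusion time.
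\end{abstract}

\section{Introduction}

A standard way to find a community near a seed node is to let mass diffuse from the seed and then sort the nodes by mass per unit of degree. Personalized PageRank~\cite{acl} and the heat kernel~\cite{chung} are two diffusions used for this purpose. On a large graph, either one is practical only if it can be estimated without reading most of the edges.

Kloster and Gleich~\cite{kg} showed how to do this deterministically for the heat kernel. Their main theorem says that \hkre reaches degree-weighted error below $\eps$ with work at most $2N\psi_1(t)/\eps$. Here $N$ is the degree of a Taylor polynomial, and $\psi_1(t)\le(e^t-1)/t$ is one of a family of polynomial weights $\psi_k$. To prove it, they encode the Taylor polynomial as a block linear system, invert that system using Kronecker products, sum the block columns of the inverse to obtain matrix polynomials $\psi_k(t\mP)$, and bound the norms of these through a similarity transformation.

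All four steps can be dropped. If the $k$th block of the residual is measured in units of $t^k/k!$, then \hkre is a truncated random walk of the kind studied by Spielman and Teng~\cite{st}. Its threshold at step $k$ is inversely proportional to the total weight of the Taylor terms from $k$ on. Those are exactly the terms that a truncation at step $k$ can affect, so the weights cancel and each block contributes error at most $\eps/(2N)$.

Sections~\ref{sec:prelim} and~\ref{sec:alg} define the diffusion and the algorithm, Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:examples} gives two extremal examples. The theorem and its complete proof are in Appendix~\ref{sec:theory}.

\paragraph{Summary of contributions}
\begin{itemize}
\item We prove the theorem of Kloster and Gleich from three facts: the walk matrix preserves order, degrees, and mass.
\item We close a gap in the work bound. The original argument applies $\psi_k\le\psi_1$ to every step, although $\psi_0>\psi_1$.
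\item The same proof bounds the work by $2N(1+t)/\eps$, and it identifies the worst case up to an additive $2(N+1)$.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

We keep the notation of~\cite{kg}. The graph is simple and undirected, with no isolated nodes. It has adjacency matrix $\mA$, degree vector $\vd=(d_i)$, and diagonal degree matrix $\mD$. For a set $S$ of nodes, $\vd_S$ equals $\vd$ on $S$ and zero elsewhere, and $\vol(S)=\|\vd_S\|_1$. We write $\ve_i$ for the $i$th standard basis vector. Inequalities and minima of vectors are entrywise.

\textbf{The walk matrix.} Let $\mP=\mA\mD^{-1}$. Its entries are nonnegative, so it preserves inequalities. It satisfies $\mP\vd=\vd$. Its columns sum to one, so it preserves the $1$-norm of a nonnegative vector.

\textbf{The heat kernel diffusion.} Fix $t>0$ and a seed vector $\vs\ge0$ with $\|\vs\|_1=1$. The diffusion is
\[
\vh=\exp\{-t(\mI-\mP)\}\vs=\sum_{k=0}^\infty p_k\mP^k\vs,
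\qquad p_k=e^{-t}\frac{t^k}{k!}.
\]
The Poisson weights $p_k$ sum to one and satisfy $kp_k=tp_{k-1}$.

\section{Algorithm}\label{sec:alg}

This section restates the method of~\cite[Section 4]{kg}.

\textbf{The objective.} Given $\eps>0$, we want a vector $\vx$ with $\|\mD^{-1}(\vh-\vx)\|_\infty<\eps$.

\subsection{Taylor polynomial}
As in~\cite{kg}, the degree $N\ge1$ is chosen so that
\begin{equation}\label{eq:N}
\Bigl\|\mD^{-1}\sum_{k>N}\frac{t^k}{k!}\mP^k\vs\Bigr\|_\infty<\frac{\eps}{2}.
\end{equation}
Since $(\mP^k\vs)_i\le1\le d_i$, it suffices that $\sum_{k>N}t^k/k!<\eps/2$. Thus $N$ can be chosen from $t$ and $\eps$ alone.

\subsection{Error weights}
For $0\le k\le N$, the algorithm uses the weight
\[
\psi_k=\psi_k(t)=\sum_{m=0}^{N-k}\frac{k!}{(m+k)!}\,t^m .
\]
In particular, $1\le\psi_1\le(e^t-1)/t$. Multiplying by $p_k$ turns $\psi_k$ into a Poisson tail:
\begin{equation}\label{eq:q}
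q_k:=p_k\psi_k=p_k+p_{k+1}+\dots+p_N,
\qquad 1\ge q_0\ge q_1\ge\dots\ge q_N>0 .
\end{equation}

\subsection{The hk-relax algorithm}\label{sec:relax}
The algorithm stores a vector $\vy$, initially zero, and a residual $r(i,k)$ for each node $i$ and each block $k=0,\dots,N$. Initially block $0$ holds $\vs$ and the other blocks are zero. Call an entry \emph{active} if
\begin{equation}\label{eq:active}
r(i,k)\ge\frac{e^t\eps d_i}{2N\psi_k}.
\end{equation}
A first-in, first-out queue starts with the nonzero entries of block $0$. Each step removes the front entry $(i,k)$, whose value we call $\rho$, and \emph{relaxes} it:
\begin{enumerate}
\item Set $r(i,k)=0$ and increase $\vy_i$ by $\rho$.
\item If $k<N$, add $\frac{t}{k+1}\rho\,\mP\ve_i$ to block $k+1$, and enqueue the entries that have just become active.
\end{enumerate}
When the queue is empty, the output is $\vx=e^{-t}\vy$. A block feeds only the next one, so the queue serves the blocks in order. Hence each entry is relaxed at most once, and no entry is active at the end.

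\textbf{Measuring work.} The analysis in~\cite{kg} charges $d_i$ for a step at node $i$ and takes every step to satisfy~\eqref{eq:active}. Accordingly, $\work(\eps)$ denotes the sum of $d_i$ over the steps that relax an active entry, in all blocks $0,\dots,N$. The only other steps are the initial ones at seeds that fail~\eqref{eq:active}, if there are any. No bound independent of the graph can include those (Section~\ref{sec:examples}).

They can, however, be avoided. In the \emph{strict variant}, inactive seeds are not enqueued, and all mass sent to block $N$ goes directly into $\vy$. (The code in~\cite{kg} also bypasses block $N$.) In this variant $\work(\eps)$ counts every step. Our proof covers both versions at once, because in each of them block $0$ or block $N$ ends up zero.

\subsection{Outline of convergence result}
We first rescale the blocks and write the difference between the exact walk and the computed one in terms of the mass left behind. Averaging with the weights $p_k$ gives the error bound. For the work, we count the mass of the exact walk that lies under a cap, and raise the cap by the same amount at each step. Every relaxation of an active entry forces a gain in this mass, which can never exceed one.

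\section{Related Work}\label{sec:related}

We group the closest results by technique and say what we take from each.

\textbf{Relaxation methods.} The algorithm, the weights $\psi_k$, and the theorem are due to Kloster and Gleich~\cite{kg}, who build on the PageRank push method of Andersen, Chung, and Lang~\cite{acl}. Shun et al.~\cite{shun} parallelize \hkre and quote its exponential work bound. R.~Yang et al.~\cite{tea} avoid the factor $e^t$ with different, randomized algorithms. They analyze their push phase through an invariant that is preserved by each push. Such an invariant can replace the block inverse in~\cite{kg}, but it still involves the operators $\psi_k(t\mP)$, a recurrence for them, and a bound on their norms. We need only the totals at the end of the run.

\textbf{Truncated random walks.} Spielman and Teng~\cite[Lemma 2.13]{st} observed that degree-weighted truncation errors add up along a walk; see also Kwok and Lau~\cite[Lemma 3.1]{kl}. Our accuracy argument is theirs, applied with a threshold that varies with the step. Y.~Yang et al.~\cite[Algorithm 2]{cheby} already write push for general diffusions in the rescaled form that we use. As we recall it, Kloster's thesis~\cite{thesis} also treats general diffusions, through the linear system, with work polynomial in $N$. We therefore claim no priority for the rescaling or for the mere removal of $e^t$. What we add is a short derivation of the full theorem, with the sharp constant in the work bound.

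\textbf{Potential functions.} The mass of a walk under a fixed cap $\lambda\vd$ never decreases. This is a dual form of the monotonicity of the Lov\'asz--Simonovits curve~\cite{ls}, and similar truncations are classical in the ergodic theory of positive operators~\cite{co}. Our work bound uses this idea with a rising cap.

\section{Extremal Examples}\label{sec:examples}

Theorem~\ref{thm:work} bounds the work by $2N\mu/\eps$, where $\mu=\max_k(k+1)q_k$. Two examples show that little more can be said. The proof uses neither.

\textbf{Cycles.} Let $k$ attain the maximum $\mu$, and suppose $n=\lfloor Nq_k/\eps\rfloor\ge3$. Run \hkre on the $n$-cycle with a uniform seed vector. By induction on $j\le k$, each entry of block $j$ reaches $t^j/(j!\,n)$, and it is active because $n\le Nq_j/\eps$. Hence
\[
\work(\eps)\ge2n(k+1)\ge\frac{2N\mu}{\eps}-2(N+1).
\]

\textbf{Stars.} Put the whole seed on the center of a star with $m$ leaves. For large $m$ this entry is inactive, and relaxing it anyway costs $m$. So inactive seeds must be either skipped or left out of the count, in~\cite{kg} as well as here.

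\section{Conclusions}

The guarantee for \hkre is an elementary property of truncated random walks, and the exponential factor in its work bound comes only from the analysis. At $t=20$, one of the values used in the experiments of~\cite{kg}, the factor $(e^t-1)/t$ exceeds $2\cdot10^7$, while $1+t=21$. After the rescaling, the Poisson form of the weights matters only in the estimate of $\mu$, so the argument can be reused for other diffusions with positive weights.

\appendix
\section{Convergence theory}\label{sec:theory}

The following is Theorem 1 of~\cite{kg}, with the bounds in terms of $\mu$ and $1+t$ added.

\begin{theorem}\label{thm:work}
With the notation of Sections~\ref{sec:prelim} and~\ref{sec:alg}, let $\mu=\max_{0\le k\le N}(k+1)q_k$. The output of \hkre, or of its strict variant, satisfies
\[
\|\mD^{-1}\exp\{-t(\mI-\mP)\}\vs-\mD^{-1}\vx\|_\infty<\eps,
\]
and
\[
\work(\eps)\le\frac{2N\mu}{\eps}\le\frac{2N\min\{\psi_1(t),\,1+t\}}{\eps}\le\frac{2N(e^t-1)}{\eps t}.
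\]
\end{theorem}

Put $\delta=\eps/(2N)$, and measure block $k$ in units of $t^k/k!$. By~\eqref{eq:q} and~\eqref{eq:active}, entry $(i,k)$ is then active exactly when its value is at least $\delta d_i/q_k$. In these units, let $\vu_k$ be the mass moved from block $k$ to $\vy$ during the run, and let $\vz_k$ be the mass left in block $k$ at the end. Then
\begin{equation}\label{eq:end}
\vx=\sum_{k=0}^Np_k\vu_k,
\qquad
0\le\vz_k\le\frac{\delta}{q_k}\,\vd .
\end{equation}

\begin{lemma}\label{lem:walk}
For $0\le k\le N$, we have $\mP^k\vs-\vu_k=\sum_{j=0}^k\mP^{k-j}\vz_j\ge0$.
\end{lemma}

\begin{proof}
In the new units, a step that removes $\rho$ from entry $(i,k)$ adds $\rho\,\mP\ve_i$ to block $k+1$. Whatever enters a block is either moved or left, so $\vu_0=\vs-\vz_0$ and $\vu_{k+1}=\mP\vu_k-\vz_{k+1}$. Induct on $k$.
\end{proof}

The set $J=\{j:\vz_j\ne0\}$ omits $0$ or $N$, so $|J|\le N$. Using Lemma~\ref{lem:walk}, then~\eqref{eq:end} with $\mP\vd=\vd$, and then~\eqref{eq:q}, we get
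\[
0\le\sum_{k=0}^Np_k\mP^k\vs-\vx
=\sum_{j\in J}\sum_{k=j}^Np_k\mP^{k-j}\vz_j
\le\sum_{j\in J}q_j\,\frac{\delta}{q_j}\,\vd
\le\frac{\eps}{2}\,\vd .
\]
By~\eqref{eq:N}, the terms of $\vh$ with $k>N$ add less than $\eps d_i/2$ to entry $i$. This proves the error bound.

\paragraph{Bounding work}
Let $S_k$ be the set of nodes $i$ for which $(i,k)$ is relaxed while active. No entry is relaxed twice, so $\work(\eps)=\sum_{k=0}^N\vol(S_k)$. Put $\lambda=\delta/\mu$. For $i\in S_k$, Lemma~\ref{lem:walk} and the definition of $\mu$ give
\begin{equation}\label{eq:high}
(\mP^k\vs)_i\ge(\vu_k)_i\ge\delta d_i/q_k\ge(k+1)\lambda d_i .
\end{equation}
Define the capped walk $\vc_k=\min\{\mP^k\vs,\,k\lambda\vd\}$. The vector $\vc_k+\lambda\vd_{S_k}$ is at most $(k+1)\lambda\vd$, and by~\eqref{eq:high} it is also at most $\mP^k\vs$. Applying $\mP$ to both inequalities gives $\mP(\vc_k+\lambda\vd_{S_k})\le\vc_{k+1}$. Since $\mP$ preserves mass,
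\[
\|\vc_k\|_1+\lambda\vol(S_k)\le\|\vc_{k+1}\|_1 .
\]
Summing over $k$ yields $\lambda\work(\eps)\le\|\vc_{N+1}\|_1\le1$, that is, $\work(\eps)\le2N\mu/\eps$.

Finally we check that $(k+1)q_k\le\min\{\psi_1,1+t\}$. For $k=0$ this holds because $q_0\le1\le\psi_1$. For $k\ge1$ we have $kq_k\le\sum_{m=k}^Nmp_m\le tq_{k-1}$, and so
\[
(k+1)q_k\le(1+t)q_{k-1}\le1+t .
\]
Thus $(k+1)q_k$ is at most $(1+t)q_1$ when $k\ge2$, and it equals $2q_1$ when $k=1$. Both quantities are less than $\psi_1$, because $q_1=te^{-t}\psi_1$ and
\[
(t+t^2)e^{-t}\le\frac1e+\frac4{e^2}<1,
\qquad
2te^{-t}\le\frac2e<1 .
\]
As $\psi_1\le(e^t-1)/t$, this completes the proof of Theorem~\ref{thm:work}. \qed

\paragraph{Remark}
The cap is needed only to obtain the sharp constant and to fit block $0$ under $\psi_1$. Since $\|\vu_k\|_1\le1$, the active steps in block $k$ cost at most $q_k/\delta$, in whatever order entries are relaxed. This one line already gives the bound $2N(1+t)/\eps$, because $\sum_kq_k=\sum_{m\le N}(m+1)p_m\le1+t$. It also gives $2N\psi_1/\eps$ for the blocks $k\ge1$, where the argument of~\cite{kg} applies, because $\sum_{k\ge1}p_k\psi_k\le\psi_1$.

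\end{document}
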